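\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\G{\mathcal{G}}
\def\0{{\bf 0}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\h{{\bf h}}
\def\d{{\bf d}}
\def\e{{\bf e}}
\def\bxi{{\boldsymbol\xi}}
\def\bl{{\boldsymbol\lambda}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}

\title{Convex Regularizers Learned from a Gaussian Design:\\ No Grouping Scheme Beats the $\ell_1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exclusive sparsity norm needs a grouping of the features. When none is supplied, groups are drawn at random or computed from the design matrix, as are the weights and graphs in many other regularizers. Can such choices lower the number of samples needed to recover the true model? Existing sharp lower bounds do not say, because they fix the regularizer before the design is drawn. We answer the question for standard Gaussian designs whose sample size is proportional to the dimension $n$, and for random sparse models with symmetric continuous amplitudes. 1) Below the Donoho--Tanner threshold of the $\ell_1$ norm, \emph{all} convex regularizers that depend only on the magnitudes of the coefficients are inconsistent \emph{simultaneously}, whatever the loss. This covers every choice of groups and weights, even one made with full knowledge of the design and of a partition that splits the true features evenly. 2) An arbitrary convex regularizer must store $\Omega(n^2)$ bits about the design to pass this threshold. The order is optimal: $O(n^2)$ bits bring the sample size arbitrarily close to the number of nonzeros. Both lower bounds extend, with exact thresholds, to general models with independent blocks.
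\end{abstract}

\section{Introduction}

For a collection $\G$ of subsets (groups) of $\{1,\dots,n\}$, the exclusive sparsity norm of $\w\in\R^n$ is
\[
\|\w\|_e=\Big(\sum_{g\in\G}\|\w_g\|_1^2\Big)^{1/2}.
\]
It is meant for models whose nonzeros are spread evenly over the groups. Huang and Liu \cite{HL} studied how to minimize it. They left open when the minimizer is close to the true model, and asked which groups to use if the application provides none. Groups can come from three sources:
\begin{itemize}[noitemsep,leftmargin=*]
\item prior knowledge, as in multi-task learning \cite{ZJH};
\item chance, as in the random grouping scheme of \cite{HL};
\item the design matrix, for example by grouping features with high empirical correlation \cite{Kong}.
\end{itemize}
The same choices arise for weighted, group and graph-based norms. All of these methods solve
\begin{equation}\label{eq:erm}
\min_{\w}\quad \ell(A\w)+f(\w),
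\end{equation}
where $A\in\R^{N\times n}$ is the design, the loss $\ell$ contains the responses and the tuning parameter, and the convex regularizer $f$ may have been chosen after inspecting $A$.

The benchmark is the $\ell_1$ norm, which uses no groups. For a standard Gaussian design it recovers a vector with $s$ nonzeros from about $n\psi(s/n)$ noiseless samples \cite{DT,ALMT}, where
\[
\psi(\rho)=\inf_{\tau\ge0}\ \rho(1+\tau^2)+(1-\rho)\,\E(|\xi|-\tau)_+^2,\qquad \xi\sim\mathcal N(0,1).
\]
This leaves much room. For example, $\psi(0.1)\approx0.33$, although slightly more than $0.1n$ samples determine the vector. We ask whether a good choice of $f$ can close any part of the gap, and obtain two results.

First, no choice of groups or weights can. Call $f$ \emph{sign-invariant} if $f(\w)$ depends only on the magnitudes $|\w_i|$. This class contains all exclusive, group and latent group norms with arbitrary overlaps and real weights, and the E-SVM regularizer of \cite{HL}. Suppose that the true features are evenly distributed over known groups and that $N\le n\psi(s/n)-\eta n$. We show that for all but an exponentially unlikely set of designs, every sign-invariant convex regularizer makes an error of order $\sqrt n$ on all but an exponentially small fraction of true models. The loss is arbitrary.

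Second, we determine how much a general convex regularizer must know about the design. Below the threshold, a fixed regularizer works only for a set of designs of probability $e^{-cn^2}$. So it does not help to pick the best one for $A$ from a list of $e^{o(n^2)}$ regularizers. In contrast, a list of size $e^{Cn^2}$ achieves exact recovery from $s+\eta n$ samples. Convexity alone therefore does not impose the Donoho--Tanner threshold. To pass it, however, a regularizer must depend on signs and must store a constant number of bits per entry of the design.

\medskip
{\noindent\bf Notation}
\begin{itemize}[noitemsep,leftmargin=*]
\item $n$, $N$ and $m$ are the numbers of features, samples and groups, with $N\le n$. The true model is $\x$.
\item A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The design $A$ and the vector $\bxi$ are Gaussian and independent of $\x$.
\item $\|\cdot\|$ is the $\ell_2$ norm or the operator norm, and $\B(r)$ is the closed ball of radius $r\sqrt n$ about $\0\in\R^n$. We write $\Pi_U$ for the orthogonal projector onto $U$ and $\odot$ for the entrywise product.
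\item A \emph{regularizer} is a closed proper convex function with values in $(-\infty,\infty]$.
\item Constants do not depend on $n$, $N$, the groups or the regularizer. All statements are for $n$ larger than such a constant.
\end{itemize}

{\noindent\bf Organization} Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:lower} gives the two lower bounds for models with independent blocks. Section~\ref{sec:group} applies them to grouping schemes and gives the matching construction. Section~\ref{sec:concl} concludes, and the Supplemental Materials contain the proofs.

\section{Related Work}\label{sec:rel}

The exclusive norm was used for multi-task learning in \cite{ZJH} and extended to arbitrary groups in \cite{Kong}. Sufficient conditions for consistency with a given partition appear in \cite{CA,GMB}. Huang and Liu \cite{HL} proved that random groups receive nearly equal numbers of true features, and Sun et al.\ \cite{Sun} tested random groups on correlated designs. These works do not give a lower bound over all groupings.

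For a fixed regularizer and a Gaussian design, the recovery threshold is the statistical dimension of the descent cone \cite{CRPW,ALMT}. Chen et al.\ \cite{Chen} recently proved that the $\ell_1$ threshold persists for many deterministic designs. Traonmilin, Gribonval and Vaiter \cite{TGV} ask which convex regularizer is best for a given model. They consider criteria that do not depend on the design, and show that the $\ell_1$ norm is optimal for criteria based on restricted isometry.

The closest work is by Celentano and Montanari \cite{CM}. They bound the asymptotic risk of penalized least squares from below, over convex penalties that satisfy a width condition, and show a gap from Bayes-optimal message passing. Tan, Yang and Rush \cite{TYR} treat separable penalties and rotationally invariant designs. In both papers the penalty is fixed before the design is drawn. Our threshold \eqref{eq:D} is a small-noise counterpart of the optimal denoising risk in \cite{CM}. The new point is that it survives when the regularizer is fitted to the design. The usual Gaussian comparison bounds cannot show this. They give probabilities $e^{-O(n)}$, while partitions alone number $e^{\Theta(n\log n)}$.

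Our proofs use Gordon's inequality \cite{Gordon}, the cyclical monotonicity argument from optimal transport \cite{GM,Rock}, the modified perceptron of Blum, Frieze, Kannan and Vempala \cite{BFKV}, and Gaussian conditioning on matrix--vector products \cite{BM}. Trading a bounded amount of advice for a bounded number of revealed queries is an idea from the study of random oracles \cite{Unruh}.

\section{Lower Bounds}\label{sec:lower}

We treat arbitrary regularizers with limited knowledge of the design, and then sign-invariant regularizers with unlimited knowledge of it.

\subsection{Preliminary Results}

Call $\w$ an \emph{output} of $(f,A)$ if $f(\w)<\infty$ and at least one of the following holds:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\w$ is the only minimizer of $f$ on $\w+\ker A$;
\item $\partial f(\w)$ contains a nonzero vector of the row space of $A$.
\end{enumerate}
For any loss, a unique solution of \eqref{eq:erm} satisfies (i). If $f$ is finite, every solution that is not a global minimizer of $f$ satisfies (ii). Hence for norms, their powers, and sums of these, \emph{all} solutions of \eqref{eq:erm} are outputs. Define the success rate\footnote{The events in question are projections of Borel sets, and so are universally measurable.}
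\[
S_r(f,A)=\P_\x\big(\text{some output of $(f,A)$ is within distance $r\sqrt n$ of $\x$}\big).
\]
A bound on $S_r$ applies to every loss, noise distribution and tuning rule, even one that knows $\x$.

Fix a finite set $\mathcal P$ of sub-Gaussian laws on Euclidean spaces of dimension at most $q$. In this section $\G$ is a partition and the blocks $\x_g$ are independent with laws $\nu_g\in\mathcal P$. Let $\mu$ be the law of $\x$, and fix $R\ge2$ such that $\P(\x\notin\B(R-1))\le e^{-n}$. Put
\begin{equation}\label{eq:D}
D=\sum_{g\in\G}D(\nu_g),\qquad D(\nu_g)=\inf_{\phi}\ \E\dist^2\big(\bxi_g,\partial\phi(\x_g)\big),
\end{equation}
where $\phi$ ranges over regularizers on $\R^{|g|}$ and the distance to the empty set is infinite.

By \cite[Theorem II]{ALMT}, if $N\ge\E_\bxi\dist^2(\bxi,\partial f(\x))+\eta n$ for a fixed $\eta>0$, then with probability tending to one $\x$ is the only minimizer of $f$ on $\x+\ker A$. By the law of large numbers, a fixed regularizer $\sum_g\phi_g(\w_g)$ therefore recovers $\x$ when $N\ge D+\eta n$. For the rest of this section we fix $\eta>0$ and assume the opposite:
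\begin{equation}\label{eq:below}
N\le D-\eta n.
\end{equation}
Constants may depend on $\mathcal P$ and $\eta$. The first two lemmas are standard.

\begin{lemma}\label{lem:conc}
For every $\delta>0$ there is $\eps(\delta)>0$ such that $\mu(E)\ge e^{-\eps(\delta)n}$ implies $\E\dist^2(\x,E)\le\delta^2n$.
\end{lemma}

\begin{lemma}\label{lem:sv}
For every $\delta>0$ there is $\sigma\in(0,1)$ such that a $k\times d$ Gaussian matrix $G$ with $d+\delta n\le k\le n$ satisfies $\P\big(\|G\|\le3\sqrt n,\ \sigma_{\min}(G)\le\sigma\sqrt n\big)\le4^{-n}$.
\end{lemma}

The next lemma gives a dual meaning to $D$. One can perturb $\x$ without changing its law, with a drift that is well correlated with an independent Gaussian vector.

\begin{lemma}\label{lem:move}
There are $a_1>0$, $R_0\ge1$ and Markov kernels $(\x_g,\bxi_g)\mapsto\x'_g$, depending only on $\nu_g$, with the following properties. We have $\x'_g\sim\nu_g$ and $\|\x_g'-\x_g\|\le R_0$. When the kernels are applied independently to all blocks, the drift $\d(\x,\bxi)=\E[\x'-\x\mid\x,\bxi]$ satisfies
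\[
\E\ip{\bxi}{\d}-\big(N\,\E\|\d\|^2\big)^{1/2}\ge a_1n.
\]
\end{lemma}

For a nonempty compact set $L\subset\R^n$ and an $N\times n$ matrix $G$, define
\[
\omega(L)=\E\max_{\h\in L}\big(\ip{\bxi}{\h}-\sqrt N\|\h\|\big),\qquad
M(G,L)=\min_{\|\bl\|=1}\max_{\h\in L}\ip{\bl}{G\h}.
\]
Call $L$ \emph{$a$-wide} if $L\subset\B(1)$ and $\omega(L)\ge an$. Gordon's inequality shows that the margin $M(G,L)$ is then of order $n$ for Gaussian $G$. Lemma~\ref{lem:move} lets us find wide sets in the sublevel sets of any regularizer.

\begin{lemma}\label{lem:level}
There are $r_1,\eps_1\in(0,1)$ such that the following holds for $0<r\le r_1$ and $0<\eps\le\eps_1$. Let $f$ be a regularizer and let $Q\subset\B(R)$ be compact and convex. Suppose that, with probability greater than $e^{-\eps n}$, some point of $Q\cap\operatorname{dom}f$ is within $r\sqrt n$ of $\x$. Then there are a set $K=Q\cap\{f\le\theta\}$ and a set $\mathcal Z$ with $\mu(\mathcal Z)\le2e^{-\eps n}$ such that:
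\begin{enumerate}[noitemsep,label=(\alph*)]
\item $\P(\dist(\x,K)\le r\sqrt n)\ge e^{-\eps n}$;
\item $\omega(K-\x)\ge a_1n/4$ for all $\x\notin\mathcal Z$;
\item if $\x\notin\mathcal Z$, $A'$ is any $N\times n$ matrix, and $\w\in Q$ is an output of $(f,A')$ within $r\sqrt n$ of $\x$, then some unit vector $\bl$ satisfies $\ip{\bl}{A'(\z-\w)}\le0$ for all $\z\in K$.
\end{enumerate}
\end{lemma}

\subsection{Arbitrary Convex Regularizers}

Our main tool turns an $e^{-cn}$ bound for one true model into an $e^{-cn^2}$ bound for most true models. A \emph{state} is a pair $(P,\Delta)$, where $P$ is an orthogonal projector on $\R^n$ and $\Delta\in\R^{N\times n}$. It stands for a partly known design $GP+\Delta$ with $G$ Gaussian. Its cost is
\[
\cost(P,\Delta)=\dim\ker P+\rank\Delta+\log V(\Delta),\qquad V(\Delta)=\det(I+\Delta\Delta^\top/n)^{1/2}.
\]
The first two terms count the known directions, and the third measures how precisely they are known.

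\begin{lemma}\label{lem:amp}
For every $a\in(0,1]$ there is $b=b(a)>0$, and for every $\eps>0$ there is $c=c(a,\eps)>0$, with the following property. Let $\x$ be any random vector, and let each $\mathcal S_\x$ be a set of $N\times n$ matrices that is closed under invertible row operations. Suppose that for every state of cost at most $\eps n$, and every $\x$ outside a set of probability $e^{-\eps n}$ that may depend on the state, there is a list of at most $e^{bn}$ $a$-wide sets such that
\[
\|G\|\le14\sqrt n\ \text{ and }\ GP+\Delta\in\mathcal S_\x\quad\Longrightarrow\quad M(G,L)\le bn\ \text{ for some $L$ in the list.}
\]
Then $\P_A\big(\P_\x(A\in\mathcal S_\x)>e^{-cn}\big)\le e^{-cn^2}$.
\end{lemma}

The idea is that a small margin is exponentially rare, yet can be detected with a constant number of matrix--vector products. Revealing those products raises the conditional probability of the favorable designs by a factor $e^{\Omega(n)}$ and raises the cost by a constant. This can be repeated $\Omega(n)$ times.

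\begin{theorem}\label{thm:bits}
Assume \eqref{eq:below}. There is $c>0$ such that every regularizer $f$ satisfies
\[
\P_A\big(S_c(f,A)>e^{-cn}\big)\le e^{-cn^2}.
\]
\end{theorem}

By a union bound, with probability $1-e^{-cn^2/2}$ all members of any fixed family of $e^{cn^2/2}$ regularizers fail. Each member may be arbitrarily complicated. The only restriction is on the number of bits about $A$ used to select it.

\subsection{Sign-Invariant Regularizers}

Sign-invariant regularizers form an infinite-dimensional class, so a union bound over them is not available. Instead we apply Lemma~\ref{lem:amp} to random signs. Call $\v\in\R^n$ \emph{$(a,\sigma)$-spread} if $\|\v\|=\sqrt n$ and at most $N+a^2n/16$ of its entries have magnitude less than $\sigma$.

\begin{lemma}\label{lem:sign}
For $a,\sigma\in(0,1]$ there are $\beta,c_0>0$ with the following property. Let $L\subset[-1,1]^n$ be $a$-wide and contain $\0$. With probability at least $1-e^{-c_0n^2}$ over $A$, all but an $e^{-c_0n}$ fraction of the vectors $\e\in\{\pm1\}^n$ satisfy
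\[
\max_{\h\in L}\ip{\e\odot\v}{\h}>\beta n\quad\text{for every $(a,\sigma)$-spread $\v$ in the row space of $A$.}
\]
\end{lemma}

\begin{theorem}\label{thm:sign}
Assume \eqref{eq:below}, and let every law in $\mathcal P$ be invariant under sign changes of coordinates. There is $c>0$ such that, with probability at least $1-e^{-cn}$ over $A$,
\[
S_c(f,A)\le e^{-cn}\quad\text{for all sign-invariant regularizers $f$ simultaneously.}
\]
\end{theorem}

If $f$ succeeded, then for some fixed magnitudes it would have a dual certificate for each of exponentially many sign patterns. By sign invariance, all of these certificates constrain the same sublevel set. Lemma~\ref{lem:sign}, applied to only $e^{O(n)}$ sets $L$, shows that they are diverse enough for one of them to cut off a random small perturbation of the magnitudes. But such a perturbation is a typical point, and typical points are close to the sublevel set.

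\section{Grouping Schemes}\label{sec:group}

We return to the setting of \cite{HL}. In the \emph{exclusive model}, $\G$ is a partition into groups of arbitrary sizes, and each group has a quota $s_g\in\{0,\dots,|g|\}$. Independently in each group, $s_g$ positions are chosen uniformly at random. They receive independent values from a fixed symmetric sub-Gaussian law with a density, such as $\mathcal N(0,1)$. The other entries are zero. The partition, the quotas and the law are all known. Put
\[
s=\sum_{g\in\G}s_g,\qquad \Psi=\sum_{g\in\G}|g|\,\psi(s_g/|g|).
\]
By \cite[Theorem II]{ALMT}, an $\ell_1$ penalty with one weight per group recovers $\x$ when $N\ge\Psi+\eta n$. If the true features are evenly distributed, meaning that $s_g/|g|=s/n$ for all $g$, then $\Psi=n\psi(s/n)$ and the plain $\ell_1$ norm does so. This includes $m=1$, where no group information is available.

\begin{theorem}\label{thm:excl}
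There is $c>0$, depending only on $\eta>0$ and the law of the nonzeros, with the following property. In the exclusive model let $N\le\Psi-\eta n$, and let $\mathcal F$ consist of all sign-invariant regularizers together with any $e^{cn^2}$ other fixed regularizers. Then, with probability at least $1-e^{-cn}$ over $A$,
\[
\sup_{f\in\mathcal F}S_c(f,A)\le e^{-cn}.
\]
\end{theorem}

Thus, for evenly distributed features, neither random groups, nor groups learned from the design, nor the true groups improve on the $\ell_1$ threshold. Since the success rate is exponentially small, it also does not help to prepare $e^{cn/2}$ groupings and choose among them using the responses.

The next theorem shows that sign invariance cannot be dropped and that the exponent $n^2$ is optimal.

\begin{theorem}\label{thm:tight}
In the exclusive model let $N\ge s+\eta n$. There are $C,c>0$, a family of at most $e^{Cn^2}$ regularizers, and a rule that selects a member $f_A$ from $A$ alone, such that $\x$ is the only minimizer of $f_A$ on $\x+\ker A$ with probability at least $1-e^{-cn}$ over $(A,\x)$.
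\end{theorem}

Here $f_A$ is a convex envelope built from a copy of $A$ stored to constant precision. We do not claim that it can be evaluated efficiently.

\section{Conclusion}\label{sec:concl}

For Gaussian designs and evenly distributed true features, the $\ell_1$ norm has the best recovery threshold among all sign-invariant convex regularizers, however they are adapted to the design. Other convex regularizers can do better, and $\Theta(n^2)$ bits about the design are necessary and sufficient for this. Our results locate thresholds up to $o(n)$, so they are not informative when $s=o(n)$. They do not cover correlated features, where grouping may well help, or regularizers fitted freely to the responses, such as reweighted $\ell_1$.

\newpage
\section*{Supplemental Materials: Proofs}

We use freely that an $N\times n$ Gaussian matrix has expected norm at most $2\sqrt n$, and has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

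\bigskip
\noindent{\bf Proof to Lemma~\ref{lem:conc}}
\begin{proof}
Let $\tau(\x)=\sum_g\|\x_g\|^2\,1\{\|\x_g\|>\rho\}$. Fix $\alpha>0$ with $\E e^{\alpha\|\x_g\|^2}<\infty$ for all laws in $\mathcal P$. For large $\rho$ we have $\E e^{\alpha\tau(\x)}\le e^{\alpha\delta^2n/16}$. Hence $\E\tau\le\delta^2n/16$ and $\P(\tau>\delta^2n/8)\le e^{-\alpha\delta^2n/16}$. If $\eps<\alpha\delta^2/16$ and $\mu(E)\ge e^{-\eps n}$, then $E$ has a compact subset $E'$ of measure at least $e^{-2\eps n}$ on which $\tau\le\delta^2n/8$.

Let $H(\x)$ be the least number of blocks in which $\x$ differs from a point of $E'$. McDiarmid's inequality gives $e^{-2\eps n}\le\P(H=0)\le e^{-2(\E H)^2/n}$, so $\E H\le\sqrt\eps\,n$. Also
\[
\dist^2(\x,E')\le4\rho^2H(\x)+2\tau(\x)+\delta^2n/4 .
\]
Taking expectations and choosing $\eps$ small completes the proof.
\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:sv}}
\begin{proof}
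Take a $\sigma$-net of the unit sphere of $\R^d$ with at most $(3/\sigma)^d$ points. On the stated event some net point $\z$ has $\|G\z\|\le4\sigma\sqrt n$. For a fixed unit vector $\z$,
\[
\P(\|G\z\|\le t\sqrt n)\le\E e^{(n-\|G\z\|^2/t^2)/2}\le e^{n/2}t^k.
\]
So the event has probability at most $(12\sqrt e)^n\sigma^{\delta n}$, which is at most $4^{-n}$ for small $\sigma$.
\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:move}}
\begin{proof}
Consider one block, with law $\nu$, and drop the subscript $g$. Let $\mathcal K$ be the set of drifts of all kernels $(\x,\bxi)\mapsto\x'$ for which $\x'\sim\nu$ and $\x'-\x$ is bounded. It is a convex subset of $L^2$ containing $\0$. Let $\h$ be the projection of $\bxi$ onto the closed cone generated by $\mathcal K$, and let $\v=\bxi-\h$. Then
\[
\E\ip{\bxi}{\h}=\E\|\h\|^2,\qquad \E\ip{\v}{\x'-\x}\le0\quad\text{for every such kernel.}
\]

We claim that the support of $(\x,\v)$ is cyclically monotone. Otherwise it contains points $(\x^i,\v^i)$, indexed cyclically, with $\sum_i\ip{\v^i}{\x^{i+1}-\x^i}>0$. The inequality persists on small balls $U_i$ about these points, which have probabilities $\pi_i>0$. Fix $t>0$ with $\sum_it/\pi_i\le1$. For each $i$ with $(\x,\v)\in U_i$, with probability $t/\pi_i$ replace $\x$ by an independent draw from the law of $\x$ given $(\x,\v)\in U_{i+1}$. With the remaining probability keep $\x$. This kernel preserves $\nu$, has bounded steps, and gives $\E\ip{\v}{\x'-\x}>0$. The contradiction proves the claim.

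A cyclically monotone set lies in the graph of the subdifferential of some regularizer $\phi$ \cite[Theorem 24.8]{Rock}. Thus $\v\in\partial\phi(\x)$ almost surely, and $\E\|\h\|^2\ge D(\nu)$.

Choose $t>0$ and $\d\in\mathcal K$ with $\|\d/t-\h\|_{L^2}\le\eta/8$. Since $\mathcal K$ is convex and contains $\0$, the same $t$ can be used for all laws in $\mathcal P$. Now join the blocks, and put $\bar D=\sum_g\E\|\h_g\|^2\ge N+\eta n$. Then
\[
t^{-1}\Big(\E\ip{\bxi}{\d}-(N\E\|\d\|^2)^{1/2}\Big)\ge\bar D-\sqrt{N\bar D}-\frac{\eta n}4\ge\frac{\bar D-N}2-\frac{\eta n}4\ge\frac{\eta n}4 .
\]
Take $a_1=t\eta/4$.
\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:level}}
\begin{proof}
Let $r_1=\min(a_1/8,1/2)$ and $\eps_1=\min(\eps(r_1),1/2)$. Let $\underline f(\x)$ be the minimum of $f$ over the points of $Q$ within $r\sqrt n$ of $\x$, or $+\infty$ if there are none. Put $\theta=\inf\{t:\P(\underline f\le t)\ge e^{-\eps n}\}$. It is finite, by the hypothesis and because $f$ is bounded below on $Q$. Moreover
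\[
\P(\underline f<\theta)\le e^{-\eps n}\le\P(\underline f\le\theta).
\]
The second inequality gives (a), and then Lemma~\ref{lem:conc} gives $\E\dist^2(\x,K)\le4r_1^2n$.

Since $K$ is convex and $\x'\sim\mu$, Jensen's inequality gives $\E\dist^2(\x+\d,K)\le4r_1^2n$. Using the point of $K$ nearest to $\x+\d$ in the definition of $\omega$, we get
\begin{equation}\label{eq:meanwidth}
\E\,\omega(K-\x)\ge a_1n-2\sqrt n\cdot2r_1\sqrt n\ge a_1n/2 .
\end{equation}
The function $\x\mapsto\omega(K-\x)$ is $\sqrt n$-Lipschitz, because $\E_\bxi\ip{\bxi}{\x}=0$. If it were less than $a_1n/4$ on a set of measure at least $e^{-\eps n}$, Lemma~\ref{lem:conc} would bound its mean by $a_1n/4+r_1n$, contradicting \eqref{eq:meanwidth}. Let $\mathcal Z$ be the set where $\omega(K-\x)<a_1n/4$ or $\underline f(\x)<\theta$. This proves (b).

Next, $\dim K>N$. Otherwise $K-\x$ lies in a subspace of dimension $N+1$. Then $\omega(K-\x)=O(R\sqrt n+\|\x\|)$, again contradicting \eqref{eq:meanwidth}.

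In the situation of (c) we have $f(\w)\ge\underline f(\x)\ge\theta$, so $K\subset C:=\{f\le f(\w)\}$. If $\w$ satisfies (ii), the subgradient inequality gives $\bl$. Suppose that $\w$ satisfies (i) and that $A'\w$ is an interior point of $A'C$. Then $A'\w$ is the image of a relative interior point of $C$ \cite[Theorem 6.6]{Rock}, which by (i) is $\w$. Since $\dim C>N$, the set $C$ contains a segment through $\w$ parallel to $\ker A'$, contradicting (i). So $A'\w$ is a boundary point of $A'C$, and a supporting hyperplane gives $\bl$.
\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:amp}}
\begin{proof}
\emph{Step 1: a small margin is rare.} Let $L$ be $a$-wide, and let $G$, $\bxi$, $\bxi'\in\R^N$ and $\zeta\in\R$ be independent and Gaussian. Gordon's inequality \cite{Gordon} gives
\[
\E\min_{\|\bl\|=1}\max_{\h\in L}\big(\ip{\bl}{G\h}+\zeta\|\h\|\big)\ \ge\ \E\min_{\|\bl\|=1}\max_{\h\in L}\big(\ip{\bxi}{\h}+\|\h\|\ip{\bxi'}{\bl}\big).
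\]
The right side is at least $\omega(L)$, by $\ip{\bxi'}{\bl}\ge-\|\bxi'\|$ and Jensen's inequality. Hence $\E M(G,L)\ge an-\sqrt n$. Since $M(\cdot,L)$ is $\sqrt n$-Lipschitz,
\begin{equation}\label{eq:gordon}
\P\big(M(G,L)\le an/2\big)\le e^{-a^2n/10}.
\end{equation}

\emph{Step 2: a small margin is detected by few queries.} Put
\[
\rho=\frac a{20},\qquad t=\frac{a\rho}{400},\qquad T=\Big\lceil\frac4{ta\rho}\Big\rceil+1,\qquad a_0=\frac{\rho}{2tT}.
\]
A \emph{test} is a randomized procedure that adaptively queries at most $T$ products $G^\top\bl$ and at most $T$ products $G\h$, and returns a number $W\ge0$. We require $\E W^2\le e^{-a^2n/20}$ for Gaussian $G$. The test \emph{detects} a matrix if, on that input, the mean of $W$ is at least $1$.

One test detects all $G$ with $\|G\|>10\sqrt n$. It draws $\bl$ uniformly from a $\frac12$-net of the unit sphere with at most $5^n$ points. It returns $5^n$ if $\|G^\top\bl\|\ge5\sqrt n$, and $0$ otherwise. For Gaussian $G$ we have $\E W^2\le25^ne^{-8n}\le e^{-n}$.

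For each $a$-wide $L$, a second test detects all $G$ with $\|G\|\le10\sqrt n$ and $M(G,L)\le a_0n$. It draws $\bl_0$ uniformly from the unit sphere. For $j=0,\dots,T-1$ it finds $\h_j\in L$ maximizing $\ip{G^\top\bl_j}{\h}$. If $\bl_j\ne\0$ and the maximum is at most $an\|\bl_j\|/2$, it accepts. Otherwise it sets $\bl_{j+1}=\bl_j-tG\h_j/n$. It returns $e^{3\rho^2n}$ on acceptance, and $0$ if it never accepts. Acceptance implies $M(G,L)\le an/2$, so the bound on $\E W^2$ follows from \eqref{eq:gordon}.

To check detection, let $\bl_*$ attain $M(G,L)\le a_0n$. We have $\ip{\bl_0}{\bl_*}\ge\rho$ with probability at least $e^{-3\rho^2n}$. Indeed, write $\bl_0$ as a normalized Gaussian vector. It suffices that its component along $\bl_*$ is at least $2\rho\sqrt n$ and that the rest has squared norm at most $2n$. On this event $\|\bl_j\|\ge\ip{\bl_j}{\bl_*}\ge\rho-jta_0\ge\rho/2$ throughout. Each round without acceptance then gives
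\[
\|\bl_{j+1}\|^2\le\|\bl_j\|^2-ta\rho/2+100t^2=\|\bl_j\|^2-ta\rho/4 .
\]
This cannot happen $T$ times, so the test accepts.

\emph{Step 3: a test on a noisy copy changes the cost little.} Put $\sigma=\min(1/2,a_0/20)$ and $\alpha=\sqrt{1-\sigma^2}$. Let $G,Z$ be independent Gaussian matrices, and set
\[
G_1=\alpha G+\sigma Z,\qquad G_2=\sigma G-\alpha Z.
\]
Then $G_1,G_2$ are independent and Gaussian, and $G=\alpha G_1+\sigma G_2$. Fix a state $(P,\Delta)$ and run a test on $G_1$. Let $\Lambda$ be the span of the queried vectors $\bl$. Let $U$ be the span of $\ker P$ and the queried vectors $\h$, and let $P'=I-\Pi_U$.

Condition on the coins and answers of the test and on $G_1\Pi_U$ and $G_2\Pi_U$. Each revealed quantity is a linear function of $(G_1,G_2)$ that is selected using only the earlier ones. By induction, $(I-\Pi_\Lambda)G_1P'$ and $G_2P'$ are conditionally distributed as the same projections of two independent Gaussian matrices. Write
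\[
GP=\Gamma+\big(\alpha(I-\Pi_\Lambda)G_1+\sigma G_2\big)P',\qquad\Gamma=G(P-P')+\alpha\Pi_\Lambda G_1P'.
\]
The matrix $\Gamma$ is known, has rank at most $2T$, and has norm at most $\|G\|+\|G_1\|$. The other term has the conditional law of $JG'P'$, where $G'$ is Gaussian and $J=I-(1-\sigma)\Pi_\Lambda$. So, up to the row operation $J$, the conditional law of $GP+\Delta$ is that of the state $(P',\Delta')$ with $\Delta'=J^{-1}(\Delta+\Gamma)$.

The number $V(\Delta)$ is the volume spanned by the rows of $[I,\Delta/\sqrt n]$. It is unchanged by rotating $\Delta$ on the left, and each row is at distance at least $1$ from the span of the others. Hence adding to $\Delta$ a rank-one matrix of norm $u$ multiplies $V$ by at most $1+u/\sqrt n$. Since $I\preceq J^{-2}$, applying $J^{-1}$ multiplies $V$ by at most $\det J^{-1}\le\sigma^{-T}$. Therefore
\[
\cost(P',\Delta')-\cost(P,\Delta)\le Y:=3T+T\log(1/\sigma)+2T(\|G\|+\|G_1\|)/\sqrt n .
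\]
By Gaussian concentration, $\E e^{2\kappa nY}\le e^{2C\kappa n}$ for all $\kappa\in(0,1]$, where $C$ depends only on $a$. Fix $\kappa$ with $C\kappa\le a^2/100$.

\emph{Step 4: iteration.} Put $b=\min(a_0/2,a^2/200)$ and $\eps'=\min(\eps,b)$. Define
\[
\mathcal A=\{A':\P_\x(A'\in\mathcal S_\x)\ge2e^{-\eps'n}\},\qquad p(P,\Delta)=\P(GP+\Delta\in\mathcal A),
\]
and let $\Phi\le1$ be the supremum of $p(P,\Delta)e^{-\kappa n\cost(P,\Delta)}$ over all states.

Take a state of cost at most $\eps n$, and call $\x$ regular if it lies outside the exceptional set of this state. Every matrix in $\mathcal A$ belongs to $\mathcal S_\x$ for a set of regular $\x$ of probability at least $e^{-\eps'n}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
p(P,\Delta)\le e^{\eps'n}\sup_{\x\text{ regular}}\P(GP+\Delta\in\mathcal A\cap\mathcal S_\x).
\end{equation}

Fix a regular $\x$, and consider the norm test and the tests for the sets in its list. Suppose that $GP+\Delta\in\mathcal S_\x$ and $\|Z\|\le3\sqrt n$. We claim that one of these tests detects $G_1$. This is clear if $\|G_1\|>10\sqrt n$. Otherwise $\|G\|\le14\sqrt n$ and $\|G-G_1\|\le10\sigma\sqrt n$, so some $L$ in the list has $M(G_1,L)\le(b+10\sigma)n\le a_0n$. This proves the claim.

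Since $Z$ is independent of $G$ and $\P(\|Z\|\le3\sqrt n)\ge1/2$, we obtain
\begin{align*}
\P(GP+\Delta\in\mathcal A\cap\mathcal S_\x)
&\le2\sum_{\text{tests}}\E\big[W\,1\{GP+\Delta\in\mathcal A\}\big]
=2\sum_{\text{tests}}\E\big[W\,p(P',\Delta')\big]\\
&\le2\Phi\,e^{\kappa n\cost(P,\Delta)}\sum_{\text{tests}}\E\big[We^{\kappa nY}\big].
\end{align*}
The equality uses Step 3 and the invariance of $\mathcal A$ under row operations. By the Cauchy--Schwarz inequality, the last sum is at most $(e^{bn}+1)e^{-a^2n/40+a^2n/100}$. Together with \eqref{eq:fubini} this gives
\[
p(P,\Delta)e^{-\kappa n\cost(P,\Delta)}\le4e^{-a^2n/200}\Phi\le\Phi/2 .
\]
For states of cost greater than $\eps n$, the left side is at most $e^{-\kappa\eps n^2}$. Hence $\Phi\le e^{-\kappa\eps n^2}$. The state $(I,0)$ has cost zero, so $\P(A\in\mathcal A)\le e^{-\kappa\eps n^2}$. Any $c<\min(\eps',\kappa\eps)$ works.
\end{proof}

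\noindent{\bf Proof to Theorem~\ref{thm:bits}}
\begin{proof}
Let $a=\min(1,a_1/(8R))$, $b=b(a)$ and $r=\min(r_1,b/44)$. Choose $0<\eps<\eps_1/2$ with $\eps\log(3R/r)\le\min(b,\eps_1/2)$. Let $\mathcal S_\x$ be the set of matrices $A'$ such that $(f,A')$ has an output within $r\sqrt n$ of $\x$. It is closed under invertible row operations. We check the hypothesis of Lemma~\ref{lem:amp} for a state $(P,\Delta)$ of cost at most $\eps n$.

The map $(I-P)/\sqrt n$ sends $\B(R)$ to a ball of radius $R$ in dimension $\dim\ker P$. The map $\Delta/n$ sends it into an ellipsoid of dimension $\rank\Delta$ with semi-axes $R(1+\sigma_i(\Delta)^2/n)^{1/2}\ge r$. Cover both images by balls of radius $r$, using the volumetric bound, and take preimages. This covers $\B(R)$ by at most
\[
(3R/r)^{\dim\ker P+\rank\Delta}\,V(\Delta)\le(3R/r)^{\eps n}
\]
compact convex cells $Q\subset\B(R)$. Any two points $\z,\w$ of one cell satisfy
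\[
\|(I-P)(\z-\w)\|\le2r\sqrt n,\qquad\|\Delta(\z-\w)\|\le2rn .
\]

Apply Lemma~\ref{lem:level} to each cell, with parameters $r$ and $\eps_1$. If its hypothesis holds, we get sets $K_Q$ and $\mathcal Z_Q$, and we declare the points of $\mathcal Z_Q$ exceptional. If not, we declare exceptional all $\x$ within $r\sqrt n$ of a point of $Q\cap\operatorname{dom}f$. Points outside $\B(R-1)$ are also exceptional. The total probability is at most $2e^{-\eps_1n/2}+e^{-n}\le e^{-\eps n}$. For every other $\x$, the sets $(K_Q-\x)/(2R)$ form a list of at most $e^{bn}$ $a$-wide sets.

Fix such an $\x$. Suppose that $\|G\|\le14\sqrt n$ and that $A'=GP+\Delta$ has an output $\w$ within $r\sqrt n$ of $\x$. Then $\w$ lies in a cell $Q$ for which $K_Q$ is defined. Take $\bl$ from Lemma~\ref{lem:level}(c). For $\z\in K_Q$,
\[
G(\z-\x)=A'(\z-\w)+G(I-P)(\z-\w)-\Delta(\z-\w)+G(\w-\x).
\]
Hence $\ip{\bl}{G(\z-\x)}\le(0+28+2+14)rn\le bn$, and so $M(G,(K_Q-\x)/(2R))\le bn$. Lemma~\ref{lem:amp} now proves the theorem, after decreasing $c$ so that $c\le r$.
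\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:sign}}
\begin{proof}
Let $\e$ be uniform on $\{\pm1\}^n$ and put $F_\e(\v)=\max_{\h\in L}\ip{\e\odot\v}{\h}$. This function is $\sqrt n$-Lipschitz in $\v$.

Fix a spread vector $\v$ and let $I=\{i:|\v_i|\ge\sigma\}$. For $\h\in L$,
\[
\ip{\bxi}{\h}-\sqrt N\|\h\|\le\ip{\bxi_I}{\h_I}+\sqrt n\,\big(\|\bxi_{I^c}\|-\sqrt N\big)_+ .
\]
The last term has mean at most $an/4+\sqrt n$, so $\E\max_{\h\in L}\ip{\bxi_I}{\h_I}\ge an/2$. Choose $\tau\ge1$ with $\E(|\xi|-\tau)_+\le a/4$. Clipping the entries of $\bxi_I$ to $[-\tau,\tau]$ loses at most $an/4$, and the clipped entries have magnitude at most $(\tau/\sigma)|\v_i|$. The contraction principle for Rademacher sums therefore gives $\E F_\e(\v)\ge2a_2n$, where $a_2=\sigma a/(8\tau)$. Changing $\e_i$ changes $F_\e(\v)$ by at most $2|\v_i|$, so McDiarmid's inequality gives
\begin{equation}\label{eq:fixedv}
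\P\big(F_\e(\v)\le a_2n\big)\le e^{-a_2^2n/2}.
\end{equation}

Put $\rho=a_2/10$, $b=b(a/2)$ and $\beta=\min(a_2/2,b\rho/42)$. Let $\mathcal S_\e$ be the set of matrices whose row space contains a spread $\v$ with $F_\e(\v)\le\beta n$. We check the hypothesis of Lemma~\ref{lem:amp} for a small constant $\eps$. Fix a state of cost at most $\eps n$, and let $\Theta$ be the sum of $\ker P$ and the row space of $\Delta$. Then $\dim\Theta\le\eps n$. We exclude two sets of sign vectors.

First, the spread vectors within $\rho\sqrt n$ of $\Theta$ contain a $4\rho\sqrt n$-net of size at most $(3/\rho)^{\eps n}$. By \eqref{eq:fixedv}, outside a set of $\e$ of probability $(3/\rho)^{\eps n}e^{-a_2^2n/2}$, all of these vectors have $F_\e>\beta n$.

Second, define
\[
L_\e=\{\e\odot\h:\ \h\in L,\ \|\Pi_\Theta(\e\odot\h)\|\le\beta\sqrt n\}.
\]
For fixed $\h\in L$, a $\frac12$-net of the unit sphere of $\Theta$ and Hoeffding's inequality give
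\[
\P(\e\odot\h\notin L_\e)\le5^{\eps n}e^{-\beta^2n/8}\le e^{-\beta^2n/10}.
\]
Apply this to a maximizer $\h(\bxi)$ in the definition of $\omega(L)$. By Markov's inequality, outside a set of $\e$ of probability $e^{-\beta^2n/20}$, we have $\P_\bxi(\e\odot\h(\bxi)\notin L_\e)\le e^{-\beta^2n/20}$. Since $\0\in L_\e$ and $\e\odot\bxi$ is Gaussian, it follows that $\omega(L_\e)\ge an-o(n)$. So $L_\e$ is $(a/2)$-wide.

For small $\eps$, the two excluded sets have total probability at most $e^{-\eps n}$. Take any other $\e$, with the list $\{L_\e\}$. Suppose that $\|G\|\le14\sqrt n$ and that $\v=(GP+\Delta)^\top\bl$ is spread with $F_\e(\v)\le\beta n$. Then $\z=\v-G^\top\bl$ lies in $\Theta$. The first exclusion gives $\|G^\top\bl\|>\rho\sqrt n$, so $\|\bl\|\ge\rho/14$. Also $\|\z\|\le(1+14\|\bl\|)\sqrt n$. For $\h'\in L_\e$,
\[
\ip{\bl}{G\h'}=\ip{\v}{\h'}-\ip{\z}{\h'}\le\beta n(2+14\|\bl\|)\le\frac{42\beta}{\rho}\,n\|\bl\|\le bn\|\bl\| .
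\]
Thus $M(G,L_\e)\le bn$, and Lemma~\ref{lem:amp} applies.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:sign}}
\begin{proof}
\emph{Step 1: the good designs.} Let $a=\min(1,a_1/(3R_0))$. By Lemma~\ref{lem:sv} and a union bound, there is $\sigma\in(0,1)$ such that the following holds with probability at least $1-e^{-n/2}-2^{-n}$. The matrix $A$ has full rank, $\|A\|\le3\sqrt n$, and $\|(A^\top\bl)_I\|\ge3\sigma\sqrt n\|\bl\|$ for all $\bl$ and all $I$ with $|I|\ge N+a^2n/16$. On this event every vector of norm $\sqrt n$ in the row space is $(a,\sigma)$-spread. Take $\beta$ and $c_0$ from Lemma~\ref{lem:sign}.

For an integer $k$ put $t=k^{-1/2}$, $H=(2k^2+1)^q$ and $\gamma=1/(k^2H)$. Fix $k\ge2$ so large that
\begin{equation}\label{eq:k}
\frac{2+4\sqrt q}{k}\le\frac\beta2,\qquad t\log\frac1\gamma\le\frac{c_0}3,\qquad R_0\sqrt t\le\frac\beta8,\qquad\frac{2R_0}k<\frac{t\beta}{20}.
\end{equation}
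Let $[\y]$ be obtained by clipping the entries of $\y$ to $[-k,k]$ and rounding them towards zero to multiples of $1/k$. Each block of $[\y]$ has at most $H$ possible values. If $\|\y\|=\sqrt n$, then $\|[\y]\|\le\sqrt n$ and $\|\y-[\y]\|_1\le2n/k$.

For every choice $\Omega=(\Omega_g)_{g\in\G}$ of nonempty sets of block values, let
\[
L_\Omega=\Big\{\h:\ \|\h_g\|\le1\text{ for all }g,\quad\sum_g\max_{\y\in\Omega_g}\ip{\y}{\h_g}\le\beta n/2\Big\}.
\]
There are at most $2^{Hn}$ such sets. Except with probability $2^{Hn}e^{-c_0n^2}$, the conclusion of Lemma~\ref{lem:sign} holds for all those that are $a$-wide. Fix a design $A$ with all the properties above. They do not refer to any regularizer.

\emph{Step 2: fixing the magnitudes.} Put $\delta=t\beta/100$ and $r=\min(r_1,\delta)$. Let $\eps\le\min(\eps_1,\eps(\delta)/2,c_0/3)$ be a small positive constant, and put $p=e^{-\eps n}$. Suppose that a sign-invariant regularizer $f$ has $S_r(f,A)>4p$. It suffices to derive a contradiction.

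Apply Lemma~\ref{lem:level} with $Q=\B(R)$. The resulting set $K$ is invariant under sign changes. By part (c), there is a set $\mathcal T$ with $\mu(\mathcal T)\ge p$ such that every $\x\in\mathcal T$ has a vector $\v(\x)$ of norm $\sqrt n$ in the row space of $A$ with
\begin{equation}\label{eq:cert}
\ip{\v(\x)}{\z-\x}\le rn\quad\text{for all }\z\in K.
\end{equation}

Let $\u\sim\mu$. Obtain $\u'$ from $\u$ by visiting $\lfloor tm\rfloor$ distinct groups, chosen one at a time uniformly at random, and applying to each the kernel of Lemma~\ref{lem:move} with a fresh $\bxi_g$. Then $\u'\sim\mu$. We claim that some $\u$ has the following three properties.
\begin{enumerate}[noitemsep,label=(\Alph*)]
\item The set $\mathcal E_0=\{\e:\e\odot\u\in\mathcal T\}$ has density at least $p/2$ in $\{\pm1\}^n$.
\item $\P(\dist(\u',K)\le4\delta\sqrt n\mid\u)\ge1/2$.
\item $\E_\bxi\big[\ip{\bxi}{\d(\u,\bxi)}-\sqrt N\|\d(\u,\bxi)\|\big]\ge a_1n/2$.
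\end{enumerate}
Since $\mu$ is sign-invariant, (A) has probability at least $p/2$. By Lemma~\ref{lem:conc}, two sets of measure at least $e^{-\eps(\delta)n}$ are at distance at most $2\delta\sqrt n$. With Lemma~\ref{lem:level}(a), this gives $\P(\dist(\u',K)>4\delta\sqrt n)<e^{-\eps(\delta)n}$, so (B) fails with probability at most $2p^2$. Finally, $\E_\bxi\ip{\bxi}{\d}$ and $\E_\bxi\|\d\|^2$ are sums of independent bounded functions of the blocks of $\u$. By Lemma~\ref{lem:move} and Hoeffding's inequality, (C) fails with probability at most $e^{-c_1n}$, where $c_1>0$ does not depend on $\eps$. Taking $\eps<c_1$ proves the claim. Fix such a $\u$.

For $\e\in\mathcal E_0$ put $\y(\e)=[\e\odot\v(\e\odot\u)]$. By \eqref{eq:cert} and the sign invariance of $K$, we have $\ip{\e\odot\v(\e\odot\u)}{\z-\u}\le rn$ for all $\z\in K$. So (B) and \eqref{eq:k} show that, with probability at least $1/2$,
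\begin{equation}\label{eq:upper}
\max_{\e\in\mathcal E_0}\ip{\y(\e)}{\u'-\u}\le(r+4\delta+2R_0/k)\,n<t\beta n/10 .
\end{equation}

\emph{Step 3: every large family of certificates offers a gain.} For nonempty $\mathcal E\subset\mathcal E_0$, let $\Omega_g(\mathcal E)$ be the set of values that $\y(\e)_g$ takes on at least a $\gamma$ fraction of $\mathcal E$. It is nonempty because $\gamma H<1$. Define
\[
\Gamma_g(\mathcal E)=\E\max_{\y\in\Omega_g(\mathcal E)}\ip{\y}{\u''_g-\u_g},
\]
where $\u''_g$ is a fresh application of the kernel to $\u_g$. We claim that
\begin{equation}\label{eq:gain}
\sum_g\Gamma_g(\mathcal E)\ge\beta n/4\quad\text{whenever $\mathcal E$ has density greater than $2e^{-c_0n}$ in $\{\pm1\}^n$.}
\end{equation}

Suppose not, and put $\Omega_g=\Omega_g(\mathcal E)$ and $\h=\d(\u,\bxi)/R_0$. The sum $\sum_g\max_{\y\in\Omega_g}\ip{\y}{\h_g}$ has independent bounded terms, and by Jensen's inequality its mean is at most $\beta n/4$. So $\h\in L_\Omega$ with probability $1-o(1)$. Since $\0\in L_\Omega$, property (C) gives $\omega(L_\Omega)\ge a_1n/(2R_0)-o(n)$. Thus $L_\Omega$ is $a$-wide.

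On average over $\e\in\mathcal E$, at most $\gamma Hm\le n/k^2$ groups have $\y(\e)_g\notin\Omega_g$. So at least half of the members of $\mathcal E$ have at most $2n/k^2$ such groups. For each of these members and every $\h'\in L_\Omega$,
\[
\ip{\e\odot\v(\e\odot\u)}{\h'}\le\frac{2n}k+\frac{\beta n}2+\frac{2n}{k^2}\cdot2k\sqrt q\le\beta n .
\]
These members have density greater than $e^{-c_0n}$, contradicting the choice of $A$. This proves \eqref{eq:gain}.

\emph{Step 4: collecting the gains.} Reveal $\u'$ one visited group at a time, starting with $\mathcal E=\mathcal E_0$. On visiting $g$, choose $\y^g\in\Omega_g(\mathcal E)$ to maximize the gain $\ip{\y^g}{\u'_g-\u_g}$. Then keep only those $\e\in\mathcal E$ with $\y(\e)_g=\y^g$. The density of $\mathcal E$ stays at least $(p/2)\gamma^{tn}>2e^{-c_0n}$, so \eqref{eq:gain} holds at every step.

On the groups already visited, all remaining vectors $\y(\e)$ agree. By the Cauchy--Schwarz inequality, these groups contribute at most $R_0\sqrt{tm}\sqrt n\le\beta n/8$ to the sum in \eqref{eq:gain}. The unvisited groups therefore contribute at least $\beta n/8$, and the next gain has conditional mean at least $\beta n/(8m)$.

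Each gain has magnitude at most $kR_0\sqrt q$, and $m\ge n/q$. By Azuma's inequality, the total gain exceeds $t\beta n/10$ with probability $1-o(1)$. The final set $\mathcal E$ is nonempty, and for each of its members the total gain equals $\ip{\y(\e)}{\u'-\u}$. This contradicts \eqref{eq:upper}.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:excl}}
\begin{proof}
We first show that the law $\nu$ of one group, with size $k$ and quota $j$, satisfies $D(\nu)\ge k\psi(j/k)$. This is trivial for $j=0$. Let $j\ge1$ and $\x\sim\nu$, and let $\phi$ give a finite value in \eqref{eq:D}. Let $\bar\phi$ be the average of $\phi\circ\pi$ over all signed permutations $\pi$. Then $\partial\bar\phi(\x)$ contains the average of the sets $\pi^\top\partial\phi(\pi\x)$. By Jensen's inequality and the invariance of $\nu$, replacing $\phi$ by $\bar\phi$ does not increase the value.

Let $S$ be the support of $\x$. Given $S$, the vector $\x_S$ has a density, so the restriction of $\bar\phi$ to $\R^S$ is almost surely differentiable at $\x$. Hence all $\v\in\partial\bar\phi(\x)$ share the same $\v_S$. Moving an entry $\x_i$, $i\in S$, to a position $l\notin S$, with either sign, does not change $\bar\phi$. The subgradient inequality then gives $|\v_l||\x_i|\le\v_i\x_i$. So $|\v_l|\le\tau:=\min_{i\in S}|\v_i|$ for all $l\notin S$, and
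\[
\E_\bxi\dist^2(\bxi,\partial\bar\phi(\x))\ge j(1+\tau^2)+(k-j)\E(|\xi|-\tau)_+^2\ge k\psi(j/k).
\]

Groups of unbounded size are handled by random grouping. The function $\psi$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Choose an integer $k_0$ such that $\psi$ varies by at most $\eta/2$ on intervals of length $1/k_0$. For each group $g$ larger than $2k_0$, write $|g|$ as a sum of sizes in $[k_0,2k_0]$. Divide $s_g$ into corresponding integer quotas, each within $1$ of its proportional share. Split $g$ uniformly at random into pieces with these sizes and quotas, and draw $\x$ from the exclusive model for the refined partition. By symmetry, the mixture over refinements is the original model.

Each refinement is a block model with the same finite set $\mathcal P$ of sign-invariant laws, and it has $D\ge\Psi-\eta n/2\ge N+\eta n/2$. Let $c'$ be a constant for which Theorems~\ref{thm:bits} and~\ref{thm:sign} both hold, and let $c\le c'/2$. For each refinement, outside a set of designs of probability $2e^{-c'n}$, every $f\in\mathcal F$ has $S_{c'}(f,A)\le e^{-c'n}$ in that model. By Markov's inequality, with probability at least $1-2e^{-c'n/2}$ the design is exceptional for at most an $e^{-c'n/2}$ fraction of the refinements. In that case every $f\in\mathcal F$ has $S_{c'}(f,A)\le e^{-c'n}+e^{-c'n/2}$ in the original model. Take $c=c'/3$.
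\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:tight}}
\begin{proof}
By Lemma~\ref{lem:sv} and a union bound, there is $\sigma>0$ such that, except with exponentially small probability, $\|A\|\le3\sqrt n$ and
\begin{equation}\label{eq:inj}
\|A\h\|\ge\sigma\sqrt n\|\h\|\quad\text{for all }\h\in\R\x+\R^I\text{ and all $I$ with }|I|\le s+\eta n/2 .
\end{equation}
Let $S$ be the support of $\x$ and let $\h\in\ker A$. Let $I$ consist of $S$ and the positions of the $\lfloor\eta n/2\rfloor$ largest magnitudes in $\h_{S^c}$. Then $\|\h_{I^c}\|\le\|\h_{S^c}\|_1/\sqrt{\eta n/2}$ and $\sigma\|\h_I\|\le3\|\h_{I^c}\|$. Hence
\begin{equation}\label{eq:kernel}
\|\h_{S^c}\|_1\ge\kappa\sqrt n\|\h\|\quad\text{for all }\h\in\ker A,\qquad\kappa=\frac{\sqrt{\eta/2}}{1+3/\sigma}.
\end{equation}
Choose constants $R,\vartheta>0$ such that, except with exponentially small probability, $\x\in\B(R)$ and at most $\kappa^2n/9$ nonzeros of $\x$ have magnitude less than $\vartheta$. We work on the intersection of these events.

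Put $C_0=4/(\vartheta\sigma^2)$ and $\delta=\min(\sigma/2,\kappa/(9C_0R))$. The matrices of norm at most $3\sqrt n$ contain a $\delta\sqrt n$-net in operator norm of size at most $(9/\delta)^{n^2}$. Let $\tilde A$ be the net point nearest to $A$. Let $\phi$ be the minimax concave penalty \cite{Zhang}, given by $\phi(t)=|t|-t^2/(2\vartheta)$ for $|t|\le\vartheta$ and $\phi(t)=\vartheta/2$ otherwise. Define
\[
F(\w)=\frac{C_0}{2n}\|\tilde A\w\|^2+\sum_i\phi(\w_i)
\]
if $\w$ has at most $s$ nonzeros, and $F(\w)=+\infty$ otherwise. Let $f_A$ be the closed convex envelope of $F$. It depends on $A$ only through $\tilde A$.

Suppose that $\x+\h$ has at most $s$ nonzeros. By \eqref{eq:inj}, $C_0\|\tilde A\h\|^2/(2n)\ge\|\h\|^2/(2\vartheta)$. Since $\phi(t)+t^2/(2\vartheta)$ is convex, it follows that
\[
F(\x+\h)\ge F(\x)+\frac{C_0}n\ip{\tilde A\x}{\tilde A\h}+\sum_{i\in S}\phi'(\x_i)\h_i+\|\h_{S^c}\|_1 .
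\]
The right side is a continuous convex function of $\h$, so it is also a lower bound on $f_A(\x+\h)$ for every $\h\in\R^n$.

Now let $\h\in\ker A$ be nonzero. Then $\|\tilde A\h\|\le\delta\sqrt n\|\h\|$, so the second term has magnitude at most $3C_0R\delta\sqrt n\|\h\|\le\kappa\sqrt n\|\h\|/3$. The same bound holds for the third term, because $|\phi'|\le1$ and $\phi'(t)=0$ for $|t|\ge\vartheta$. By \eqref{eq:kernel},
\[
f_A(\x+\h)\ge F(\x)+\kappa\sqrt n\|\h\|/3>f_A(\x).
\]
So $\x$ is the only minimizer of $f_A$ on $\x+\ker A$.
\end{proof}

\end{document}
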